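# An NEXP-Hardness Theorem for Untestability of Causal Graphs in Mixed Data and Application to Hidden-Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery compares candidate graphs by statistical tests, but continuous variables make some comparisons impossible. Call a graph $\mathcal G$ *untestable against* a graph $\mathcal H$ if no test with finite-sample level under all densities Markov to $\mathcal G$ has power above its level at any density Markov to $\mathcal H$. The no-free-lunch theorem of Shah and Peters gives such a pair on three variables. Untestable pairs can be recognized in polynomial time if every variable is discrete or zero-inflated, and also if every variable is continuous. We prove that recognizing them is NEXP-hard in mixed data, already with six continuous variables and all others binary. Hence, without any unproved complexity assumption, there is no polynomial-time criterion, and neither testability nor untestability always has short, efficiently checkable certificates. For binary observed variables, we further show that inclusion between hidden-variable DAG models is NEXP-hard and that their equality is coNP-hard.

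**Keywords:** Non-Parametric Testing · Causal Discovery · Mixed Data · Computational Complexity

## 1 Introduction

Causal discovery relies on graphical rules that say which graphs data can tell apart (Sect. 1.1). The classical rules are too optimistic when some variables are continuous (Sect. 1.2). We show that, in mixed data, no efficient rule can replace them (Sect. 1.3).

### 1.1 Comparing Graphs in Causal Discovery

Suppose that data come from a Directed Acyclic Graph (DAG) $\mathcal H$, and that a rival DAG $\mathcal G$ is proposed. With an oracle for Conditional Independence (CI), some law of $\mathcal H$ refutes $\mathcal G$ exactly when a d-separation of $\mathcal G$ fails in $\mathcal H$ [21]. Otherwise, edge additions and covered edge reversals transform $\mathcal H$ into $\mathcal G$. This is Meek's conjecture, proved by Chickering [4]. Thus both answers have short graphical explanations. The first underlies constraint-based discovery, and the second underlies greedy equivalence search.

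### 1.2 Challenges in Mixed Data

In practice, a test takes the place of the oracle. Huegle et al. [9] propose a non-parametric CI test for discrete, continuous, and mixture variables and use it for causal discovery. Their guarantees are asymptotic, and they name finite-sample error control as a limitation. Such control is delicate, since a CI statement can be tested given a discrete variable but not given a continuous one [10,20].

This raises a question that precedes the choice of a test. Given the variable types and two graphs, can any valid test refute one in favor of the other? Both extremes, purely discrete and purely continuous data, have simple graphical answers. One would expect a rule for mixed data that combines the two.

### 1.3 Contribution and Structure

We prove that no efficient rule of this kind exists. Our results are:

- Deciding untestability is NEXP-hard, even with six continuous variables and all others binary. If every discrete variable has $d$ values, for any fixed $d\ge2$, it is NP-hard.
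- The general problem lies outside $\mathrm{NP}\cup\mathrm{coNP}$. This unconditionally excludes polynomially checkable analogues of both d-separation and Chickering's transformations.
- For DAGs with hidden variables and binary observed variables, model inclusion is NEXP-hard with six hidden variables, and model equality is coNP-hard with two.

Sect. 2 states the problem and reviews related work. Sect. 3 connects testing with hidden variables and treats the tractable cases. Sect. 4 gives the construction and the main theorem, and Sect. 5 applies the method to hidden-variable models. Sect. 6 concludes. The longer proofs are in Appendices A–C.

## 2 Graph Testability Problem

We define untestability (Sect. 2.1), state the complexity results that we use (Sect. 2.2), and discuss earlier work (Sect. 2.3).

### 2.1 Problem Description

Let $\mathbf V$ be a finite set of variables. Each has one of three types, which fixes its reference measure:

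- A *discrete* variable takes values in $\{0,\dots,d-1\}$, $d\ge2$, with counting measure.
- A *continuous* variable takes values in $[0,1]$, with Lebesgue measure.
- A *zero-inflated* variable takes values in $[0,1]$, with Lebesgue measure plus a unit mass at $0$.

For a DAG $\mathcal G$ on $\mathbf V$, let $\mathcal M(\mathcal G)$ be the set of laws that are Markov to $\mathcal G$ and have a density with respect to the product measure. Each such law is generated by structural equations $X=f_X(\mathrm{pa}(X),N_X)$ with independent noises. A *source* is a vertex without parents. Every vertex counts as its own ancestor and descendant.

A test $\Phi_n$ maps $n$ i.i.d. observations measurably to a rejection probability. It is *valid* for $\mathcal G$ at level $\alpha$ if $\mathbb E_P[\Phi_n]\le\alpha$ for all $P\in\mathcal M(\mathcal G)$. We call $\mathcal G$ *untestable against* $\mathcal H$, and write $\mathcal H\preceq\mathcal G$, if every $Q\in\mathcal M(\mathcal H)$ satisfies

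$$\mathbb E_Q[\Phi_n]\le\sup_{P\in\mathcal M(\mathcal G)}\mathbb E_P[\Phi_n]\qquad\text{for all } n \text{ and all tests }\Phi_n.\tag{1}$$

The problem UNTESTABLE receives the types and the two graphs and asks whether $\mathcal H\preceq\mathcal G$. A useful graphical theory would provide at least one of the following:

- **(R1)** a polynomial-time decision procedure;
- **(R2)** short certificates of untestability, such as sequences of edge operations;
- **(R3)** short certificates of testability, such as separation statements.

Here *short* means of polynomial size and checkable in polynomial time. The three requirements would place the problem in P, NP, and coNP, respectively.

### 2.2 Fundamental Limits of Efficient Criteria

NEXP is the class of problems solvable in nondeterministic exponential time. Hardness always refers to polynomial-time many-one reductions. We use two published results.

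First, $\mathrm{NP}\ne\mathrm{NEXP}$ [19]. Hence a NEXP-hard problem is not in NP. It is not in coNP either, because $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$ would make all three classes equal.

Second, *succinct 3-coloring* is NEXP-complete [11,15]. It asks whether a graph on $\{0,1\}^N$, whose adjacency relation is given by a Boolean circuit, is 3-colorable.

We restate this problem using quantifiers with restricted dependence, cf. [2,16]. A *two-block formula* $\Psi$ consists of:

- universal Boolean variables $\sigma_1,\dots,\sigma_p$, where $\sigma_i$ belongs to a block $b(i)\in\{1,2\}$;
- existential Boolean variables $\tau_k$, each with a non-empty set $B_k\subseteq\{1,2\}$ and a label $c(k)\in\{1,2,3\}$;
- $m\ge1$ clauses, each with one to three literals on distinct variables, such that existential variables in the same clause have distinct labels.

A *strategy* specifies each $\tau_k$ as a function of the universal variables in the blocks $B_k$. The formula is *true* if some strategy satisfies all clauses for every $\sigma$.

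**Lemma 1 (Hardness of Two-Block Formulas).** *Deciding truth is NEXP-hard. For $p=0$, it is NP-hard.*

*Proof.* Let each block name a vertex of the succinct graph. Give each block two existential bits that depend only on that block and name a color. A circuit checks that both colors are legal, that they agree for equal vertices, and that they differ for adjacent vertices. Some strategy always passes this check exactly when the graph is 3-colorable.

Introduce an existential variable with $B_k=\{1,2\}$ for each gate. The check then becomes a set of clauses with at most three literals. Remove repeated literals and tautological clauses. Finally, replace each existential variable by three copies labeled $1,2,3$, use copy $j$ in position $j$ of a clause, and equate the copies by two-literal clauses. This last step also reduces 3SAT to the case $p=0$. □

### 2.3 Related Work

Three lines of research bear on (R1)–(R3).

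**Limits of CI Testing:** For continuous variables, the theorem of Shah and Peters [20] says that $X\leftarrow Z\to Y$ is untestable against the complete graph. Their proof hides information in the fine digits of $Z$, and our Lemma 4 adapts that idea. Kim et al. [10] relate the difficulty to collisions among the observed values of $Z$. Sutherland [23] shows that even pointwise asymptotic validity is incompatible with consistency against all alternatives with a density. These results concern a single CI statement.

**Comparison of Fully Observed Graphs:** Inclusion and equality of ordinary DAG models meet (R1)–(R3) [4,25]. Markham et al. [12] characterize equality of the marginal independence structure by edge operations. Steudel and Ay [22] show that strong joint dependence forces a common ancestor. Our tractable cases follow from these ideas and are included for contrast.

**Hidden-Variable Models:** Henson et al. [8] and Evans [5] give operations that preserve a hidden-variable model, and Ansanelli et al. [1] study the inclusion order on small graphs. Evans [6] names the decision of model equality as an open problem. Compatibility of a given law with a graph can be approached through inflation [14] or through its support [7]. Hardness is known when the input contains probabilities [17] or formulas about probabilities [24]. In our problem, the input consists only of two graphs and the variable types.

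Our proofs borrow response functions from Balke and Pearl [3] and finite hidden variables from Rosset et al. [18]. Redrawing a hidden variable from its conditional law is the idea behind Evans' rule for splitting a hidden variable [5]. The new step is to let the place of this redrawing depend on other hidden variables, and to encode a formula in that choice.

## 3 Background: Continuous Variables as Hidden Variables

We recall hidden-variable models (Sect. 3.1), relate them to valid tests (Sect. 3.2), and solve the tractable cases (Sect. 3.3).

### 3.1 Introduction to Hidden-Variable Models

Suppose that $\mathbf V$ consists of discrete variables $\mathbf D$ and of continuous variables that are sources of $\mathcal G$. The *hidden-variable model* $\mathcal L(\mathcal G)$ is the set of $\mathbf D$-margins of laws in $\mathcal M(\mathcal G)$. In this context, we call the continuous variables *hidden*. A hidden variable can store any finite tuple of finite-valued or uniform variables, since such a tuple can be generated from one uniform variable.

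**Lemma 2 (Finite Noise, cf. [18]).** *Let $Y$ take at most $K$ values and be a measurable function of finitely many independent noises. The noises can be replaced by independent noises with at most $K$ values each, without changing the function or the law of $Y$.*

*Proof.* The law of $Y$ is the average of its conditional laws given one noise. These lie in a simplex of dimension $K-1$. By Carathéodory's theorem, a convex combination of $K$ of them gives the same average. Replace the noises one at a time. □

Consequently, $\mathcal L(\mathcal G)$ is a finite union of continuous images of products of simplices, and so it is compact.

In the graphs $\mathcal G$ that we construct, every non-source has a hidden parent, which can also store that vertex's noise. Every law in $\mathcal L(\mathcal G)$ then has a *normal form*: the sources are independent with finite supports, and every other vertex is a function of its parents. A *configuration* assigns to each source a value in its support. Every configuration has positive probability, so an identity that holds almost surely holds in every configuration.

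### 3.2 Conditions for Testability and Untestability

**Lemma 3 (Closed Constraints Yield Tests).** *Let $g(\mathbf V)$ take $K$ values. Let $\mathcal F$ be a closed set containing the law of $g(\mathbf V)$ under every $P\in\mathcal M(\mathcal G)$, but not its law under $Q$. Then, for every $\alpha\in(0,1)$, there are tests valid for $\mathcal G$ at level $\alpha$ whose type II error at $Q$ decays exponentially in $n$.*

*Proof.* By Hoeffding's inequality and a union bound, the empirical law of $g(\mathbf V)$ is farther than $t$ from its true law, in total variation, with probability at most $2^Ke^{-2nt^2}$. Reject when its distance from $\mathcal F$ exceeds $\sqrt{\log(2^K/\alpha)/(2n)}$. This test is valid. The threshold tends to zero, while the law under $Q$ has positive distance from $\mathcal F$. The same inequality therefore bounds the type II error. □

For a continuous variable $X$, let $X^{(h)}$ be its dyadic cell of length $2^{-h}$. For a discrete variable, put $X^{(h)}=X$.

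**Lemma 4 (Hiding).** *Let every variable be discrete or continuous, and let $Q$ have a density. Suppose that, for each $h$, there is a finite-valued family $(\tilde X)_{X\in\mathbf V}$, Markov to $\mathcal G$, and there are maps $g_X$, such that $(g_X(\tilde X))_X$ has the $Q$-law of $(X^{(h)})_X$. Suppose also that $g_X$ is the identity for discrete $X$. Then $Q$ satisfies (1).*

The proof stores $\tilde X$ in the position of $X$ within its cell; see Appendix A.

**Corollary 1 (Reduction to Model Inclusion).** *Let every variable be discrete or continuous. Suppose that the continuous variables are sources in $\mathcal G$ and isolated in $\mathcal H$, and let $\mathcal H_{\mathbf D}$ be the subgraph of $\mathcal H$ on the discrete variables. Then*

$$\mathcal H\preceq\mathcal G\iff\mathcal M(\mathcal H_{\mathbf D})\subseteq\mathcal L(\mathcal G).$$

*Proof.* If the inclusion fails, apply Lemma 3 with $g(\mathbf V)=\mathbf D$ and $\mathcal F=\mathcal L(\mathcal G)$.

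Suppose that it holds, and let $Q\in\mathcal M(\mathcal H)$. Under $Q$, the continuous variables are independent of each other and of $\mathbf D$. Generate the $\mathbf D$-margin of $Q$ along $\mathcal G$ with finite hidden variables. For continuous $X$, let $\tilde X$ consist of its hidden value and an independent draw of $X^{(h)}$. Lemma 4 applies. □

### 3.3 Properties of the Tractable Cases

**Proposition 1 (Graphical Criteria).**

1. *If every variable is discrete or zero-inflated, then $\mathcal H\preceq\mathcal G$ if and only if every d-separation of $\mathcal G$ holds in $\mathcal H$.*
2. *If every variable is continuous, then $\mathcal H\preceq\mathcal G$ if and only if, for each vertex, its $\mathcal H$-descendants have a common ancestor in $\mathcal G$.*

*Both conditions can be checked in polynomial time.*

In the first case, one tests independence at an atom of the conditioning variables. In the second, any noise can be passed down a directed path unnoticed. Appendix A gives the proof.

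## 4 Relays: Our Approach to Encoding Formulas in Graphs

We introduce a subgraph that expresses a disjunction (Sect. 4.1) and use it to translate formulas into pairs of DAGs (Sect. 4.2). We then establish that the translation is correct (Sect. 4.3) and draw the consequences for causal discovery (Sect. 4.4).

### 4.1 Introduction to Relays

Consider a DAG with a hidden source $R_0$ and a non-empty set $\mathbf Z$ of further hidden sources. Its *base* consists of the vertices that are not descendants of $R_0$. Choose distinct discrete base vertices $s_1,\dots,s_r$, called *secrets*, and sets of base vertices $O_1,\dots,O_r$, called *hints*.

The associated *relay* consists of discrete vertices $A_1,\dots,A_{r+1}$ with

$$\begin{aligned}
\mathrm{pa}(A_1)&=\{R_0,s_1\},\\
\mathrm{pa}(A_j)&=\{R_0,s_j\}\cup K_j\qquad(2\le j\le r),\\
\mathrm{pa}(A_{r+1})&=K_{r+1},
\end{aligned}\tag{2}$$

where

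$$K_j=\mathbf Z\cup\{A_1,\dots,A_{j-1}\}\cup\{s_1,\dots,s_{j-2}\}\cup O_{j-1}.$$

The relay's task is to imitate a common hidden cause of all its vertices, although $R_0$ is not a parent of the last one. At some point, the remaining vertices can redraw the cause from its conditional law, provided that they know all earlier secrets. But $A_{j+1}$ receives the hint $O_j$ in place of the secret $s_j$. The next two lemmas show that one informative hint suffices, and that a sequence of uninformative hints is an obstruction.

**Lemma 5 (Hand-Over).** *Fix structural equations for the base, and let $\xi$ be finite-valued and independent of the base. Consider equations*

$$A_j=f_j\big(\xi,\ \mathrm{pa}(A_j)\setminus\{R_0\}\big),\qquad j=1,\dots,r+1.$$

*Assume:*

- *(C1) there is an index $J=J(\mathbf Z)\in\{1,\dots,r\}$ such that $s_J$ is a function of $(\mathbf Z,O_J)$;*
- *(C2) either $O_1\subseteq\dots\subseteq O_r$, or each $f_j$ with $j\le r$ depends only on $(\xi,s_j)$.*

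*Then equations that respect (2) produce the same conditional law of the relay given the base. They use only the base, the variable $\xi$ stored in $R_0$, and one new uniform variable stored in $\mathbf Z$.*

*Proof.* For $j\le J$, keep the given equation. Let $\Xi$ be the set of values $e$ with $f_j(e,\cdot)=A_j$ for all $j\le J$, where the other arguments take their realized values. Use the new uniform variable to draw $\xi'$ from the law of $\xi$ conditioned on $\Xi$. For $j>J$, use $f_j$ with $\xi'$ in place of $\xi$.

Given the original base, $J$ is fixed, and the event that $A_1,\dots,A_J$ take specified values is the corresponding event $\{\xi\in\Xi\}$. So $(\xi',A_1,\dots,A_J)$ and $(\xi,A_1,\dots,A_J)$ have the same conditional law. The conditional law of the relay is therefore unchanged.

It remains to check (2). The equation of $A_1$ does not depend on $J$, and all other relay vertices can compute $J$ from $\mathbf Z$. Let $i>J$. Then $A_i$ has $\mathbf Z$, $A_1,\dots,A_J$, and $s_1,\dots,s_{J-1}$ among its parents. It also has $s_J$ as a parent if $i\ge J+2$, and it can compute $s_J$ by (C1) if $i=J+1$. By (C2), it sees every further argument needed by $f_1,\dots,f_J$. Thus it can compute $\Xi$ and $\xi'$. In particular, $A_{r+1}$ does not use $R_0$. □

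**Lemma 6 (Obstruction).** *Consider a normal form in which*

$$A_j=s_jA_{r+1}\ \text{ for all } j\le r,\qquad \mathbb P(s_1=1,A_1=0)>0.\tag{3}$$

*Let $\omega_1,\dots,\omega_{r+1}$ be configurations with the same value of $\mathbf Z$. Suppose that $s_i(\omega_j)=\mathbb 1\{i\ge j\}$ for all $i,j$, and that $O_j(\omega_j)=O_j(\omega_{j+1})$ for $j\le r$. Then $A_{r+1}(\omega_{r+1})=0$.*

*Proof.* By (3), some value $\rho$ of $R_0$ gives $A_1=0$ when $s_1=1$. Obtain $\omega_j'$ from $\omega_j$ by setting $R_0=\rho$. This does not change the base.

We show by induction that the whole relay vanishes at $\omega'_j$. At $\omega'_1$, we have $s_1=1$ and $A_1=0$. By (3), $A_{r+1}=0$, and hence the whole relay vanishes.

Assume the claim for some $j\le r$. At $\omega'_{j+1}$, the vertices $A_1,\dots,A_j$ vanish because their secrets do. All parents of $A_{j+1}$ thus have the same values at $\omega'_j$ and $\omega'_{j+1}$, so $A_{j+1}(\omega'_{j+1})=0$. Either $j=r$, or $s_{j+1}(\omega'_{j+1})=1$. In both cases $A_{r+1}(\omega'_{j+1})=0$, which completes the induction.

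Finally, $A_1,\dots,A_r$ vanish at both $\omega_{r+1}$ and $\omega'_{r+1}$, and these configurations agree on the base. Since $R_0$ is not a parent of $A_{r+1}$, they give it the same value. □

### 4.2 Algorithm for Constructing the Graphs

Algorithm 1 builds a small subgraph for each Boolean variable and a relay for each clause. A literal will be true when its hint, together with $\mathbf Z$, reveals its secret.

**Algorithm 1.** Translation of a formula into two DAGs

**Input:** A two-block formula $\Psi$

**Output:** DAGs $\mathcal H_\Psi$ and $\mathcal G_\Psi$ on the same variables

1. Create continuous variables $Z_1,Z_2,R_0,R_1,R_2,R_3$, and put $\mathbf Z=\{Z_1,Z_2\}$. They are isolated in $\mathcal H_\Psi$ and sources in $\mathcal G_\Psi$. All further variables are discrete.
2. For each universal variable $\sigma_i$, create $U_i$ and $T_i$.
   - In $\mathcal H_\Psi$, add $U_i\to T_i$.
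   - In $\mathcal G_\Psi$, let $U_i$ be a source and put $\mathrm{pa}(T_i)=\{U_i,Z_{b(i)}\}$.
3. For each existential variable $\tau_k$, create $X_k,Y_k,W_k$.
   - In $\mathcal H_\Psi$, add $X_k\to W_k\leftarrow Y_k$.
   - In $\mathcal G_\Psi$, let $X_k$ be a source. Put $\mathrm{pa}(W_k)=\{X_k,R_{c(k)}\}$ and $\mathrm{pa}(Y_k)=\{X_k,W_k,R_{c(k)}\}\cup\{Z_b:b\in B_k\}$.
4. For each clause $\ell_1\vee\dots\vee\ell_r$, create new vertices $A_1,\dots,A_{r+1}$. Let $s_j$ and $O_j$ be the secret and hint of $\ell_j$ in Table 1.
   - In $\mathcal H_\Psi$, add $s_j\to A_j\leftarrow A_{r+1}$ for $j\le r$.
   - In $\mathcal G_\Psi$, give the new vertices the parents (2).

**Table 1.** Encoding of literals. In a normal form, a literal's secret and hint depend only on $\mathbf Z$ and on its own sources.

| Literal | Secret | Hint | Own sources |
|---|---|---|---|
| $\sigma_i$ | $U_i$ | $\{T_i\}$ | $U_i$ |
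| $\neg\sigma_i$ | $T_i$ | $\emptyset$ | $U_i$ |
| $\tau_k$ | $Y_k$ | $\{R_{c(k)}\}$ | $X_k,R_{c(k)}$ |
| $\neg\tau_k$ | $Y_k$ | $\{X_k,W_k\}$ | $X_k,R_{c(k)}$ |

Both graphs are acyclic and can be built in polynomial time. Every vertex of $\mathcal H_\Psi$ has at most two parents. Different literals of a clause have disjoint own sources, because their variables and labels are distinct.

### 4.3 Properties of the Construction

The next two theorems show that $\mathcal H_\Psi\preceq\mathcal G_\Psi$ holds exactly when $\Psi$ is true, provided that the $U_i$ are binary.

**Theorem 1 (True Formulas: No Valid Test Has Power).** *Let every $U_i$ be binary, and let the other discrete variables have any finite state spaces. If $\Psi$ is true, then $\mathcal H_\Psi\preceq\mathcal G_\Psi$.*

The proof uses a dichotomy for each quantifier. A function of one bit is constant or injective, so the mechanism $U_i\to T_i$ always makes one of the two universal hints informative. A collider can be generated forwards or by Bayes' rule, so we may choose which existential hint is informative. A winning strategy then gives each relay a place to hand over. See Appendix B.1.

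**Theorem 2 (False Formulas: A Valid Test Has Power).** *Let the discrete variables have any finite state spaces with at least two values. If $\Psi$ is false, there is a law $Q\in\mathcal M(\mathcal H_\Psi)$, positive and faithful to $\mathcal H_\Psi$, with the following property. For every $\alpha\in(0,1)$, there are tests valid for $\mathcal G_\Psi$ at level $\alpha$ whose type II error at $Q$ decays exponentially in $n$.*

Here we start from a law made of independent bits and their products. Any hidden-variable explanation of that law defines a randomized strategy for $\Psi$. The strategy must sometimes violate a clause, and Lemma 6 then forces a rare event to occur too often. See Appendix B.2.

### 4.4 Consequences for Causal Discovery

**Theorem 3 (Intractability in Mixed Data).** *UNTESTABLE is NEXP-hard, even if six variables are continuous, all others are binary, and every vertex of $\mathcal H$ has at most two parents. In particular, none of (R1)–(R3) can be met. If every discrete variable instead has $d$ values, for any fixed $d\ge2$, the problem is NP-hard.*

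*Proof.* By Theorems 1 and 2, Algorithm 1 reduces the problem of Lemma 1 to UNTESTABLE. Sect. 2.2 then excludes P, NP, and coNP. For $p=0$ there is no vertex $U_i$, so the reduction works for every $d$. □

Theorem 3 also concerns confidence sets for graphs. Suppose that a procedure retains each DAG with probability at least $1-\alpha$ under every law in that DAG's model. Discarding $\mathcal G$ is then a valid test. If $\mathcal H\preceq\mathcal G$, the procedure retains $\mathcal G$ with probability at least $1-\alpha$ under every law in $\mathcal M(\mathcal H)$, at every sample size. Conversely, a violation of (1) gives a procedure that does better at some level. Recognizing the rival graphs that no such procedure can eliminate is therefore NEXP-hard.

## 5 Application to Hidden-Variable Models

We now regard the continuous sources as unobserved and consider model inclusion (Sect. 5.1) and model equality (Sect. 5.2).

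### 5.1 Model Inclusion

**Theorem 4 (Hardness of Inclusion).** *For binary observed variables, deciding whether one hidden-variable DAG model is contained in another is NEXP-hard. This holds even if the first graph has no hidden variable and the second has six. Deciding whether inclusion holds for all finite observed state spaces simultaneously is NP-hard.*

*Proof.* Combine Corollary 1 with Theorems 1 and 2 and Lemma 1. For $p=0$, inclusion holds for all state spaces if $\Psi$ is true, and it fails already for binary ones if $\Psi$ is false. □

### 5.2 Model Equality

**Theorem 5 (Hardness of Equality).** *For binary observed variables, deciding whether $\mathcal L(\mathcal G)=\mathcal L(\mathcal G')$ is coNP-hard. This holds even with two hidden variables and graphs that differ in one edge.*

The proof uses a single relay, and the additional edge is $R_0\to A_{r+1}$. The base is built so that some hint is informative, whatever the mechanisms, exactly when a given Boolean formula is unsatisfiable. See Appendix C.

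## 6 Conclusion

We asked when a valid test can refute one causal graph in favor of another. Purely discrete and purely continuous data admit polynomial-time criteria. With binary variables and six continuous ones, untestability is NEXP-hard, so efficient criteria and short certificates must be incomplete. The same method gives lower bounds for comparing hidden-variable models.

These are worst-case results about finite-sample validity without smoothness restrictions. They leave room for efficient sufficient conditions and for special classes of graphs. The NEXP bound and Theorem 5 use binary variables, and Theorem 5 does not address equality for all state spaces simultaneously. We have no matching upper bound. Whether UNTESTABLE is decidable for arbitrary mixed graphs remains open here, as does the smallest number of continuous variables that makes it hard.

## Appendix A: Proofs for Sect. 3

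**Proof of Lemma 4.** Let $Q_h$ be the law that draws the cells as under $Q$, and then draws the continuous coordinates independently and uniformly within their cells. By martingale convergence of the densities, $\|Q_h-Q\|_{TV}\to0$.

Fix $h$ and an integer $N$. For a continuous variable $X$, let $L$ be the number of values of $\tilde X$. Cut each cell into $LN$ equal intervals. Label them by a uniformly random bijection with the pairs $(w,i)$, where $w$ is a value of $\tilde X$ and $1\le i\le N$. Do this independently for all cells and continuous variables.

For fixed labels, generate one observation as follows. Draw the family $(\tilde X)_X$, and keep its discrete coordinates. For each continuous $X$, draw $i$ uniformly, and then draw $X$ uniformly from the interval labeled $(\tilde X,i)$ in the cell $g_X(\tilde X)$. The resulting law has a density. It is Markov to $\mathcal G$, because each $X$ determines $\tilde X$ and is drawn from it with private noise.

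Now draw $n$ observations with the same random labels, and condition on their families $(\tilde X)_X$. For a given $X$, the $n$ indices $i$ are distinct except with probability at most $n^2/(2N)$. If they are distinct, the intervals chosen within each cell form a uniform sample without replacement. Summed over the cells, this differs from sampling with replacement by at most $n^2/(2N)$ in total variation.

Thus the average of the $n$-sample laws is within $|\mathbf V|n^2/N$ of $Q_h^n$. It follows that

$$\mathbb E_Q[\Phi_n]\le\sup_{P\in\mathcal M(\mathcal G)}\mathbb E_P[\Phi_n]+\frac{|\mathbf V|n^2}{N}+n\|Q_h-Q\|_{TV}.$$

Let $N\to\infty$ and then $h\to\infty$. □

Below we use Meek's theorem [13]: for a DAG with finite state spaces of size at least two, almost every choice of conditional probability tables gives a faithful law. In particular, positive faithful laws are dense in the model.

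**Proof of Proposition 1, part 1.** If the d-separation condition holds, then $\mathcal M(\mathcal H)\subseteq\mathcal M(\mathcal G)$, which gives (1).

Otherwise, some set $\mathbf S$ d-separates two vertices $X,Y$ in $\mathcal G$ but not in $\mathcal H$. Take a positive binary law faithful to $\mathcal H$. Relabel values so that $X$ and $Y$ are dependent given $\mathbf S=0$. For each zero-inflated variable, replace the value $1$ by an independent uniform draw. This gives a law $Q\in\mathcal M(\mathcal H)$.

Put

$$p_{ij}=\mathbb P\big(\mathbb 1\{X\ne0\}=i,\ \mathbb 1\{Y\ne0\}=j,\ \mathbf S=0\big).$$

The closed constraint $p_{00}p_{11}=p_{01}p_{10}$ holds throughout $\mathcal M(\mathcal G)$ and fails at $Q$. Lemma 3 gives $\mathcal H\not\preceq\mathcal G$.

To check the condition in polynomial time, it suffices to verify the $|\mathbf V|$ local Markov statements of $\mathcal G$ by d-separation in $\mathcal H$. □

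**Proof of Proposition 1, part 2.** Assume the ancestor condition, and fix $Q\in\mathcal M(\mathcal H)$ and $h$. Each $X^{(h)}$ is a function of the noises of the $\mathcal H$-ancestors of $X$. By Lemma 2, we may take these noises finite-valued.

Assign each noise $N_Y$ to a common $\mathcal G$-ancestor of the $\mathcal H$-descendants of $Y$. Let $\tilde X$ list all noises assigned to $\mathcal G$-ancestors of $X$. This family is Markov to $\mathcal G$, and $\tilde X$ determines $X^{(h)}$. Lemma 4 gives (1).

Conversely, suppose that the set $\mathbf S$ of $\mathcal H$-descendants of some $Y$ has no common ancestor in $\mathcal G$. Put $I_X=\mathbb 1\{X>1/2\}$. Under a law in $\mathcal M(\mathcal G)$, let $\delta$ be the probability that the bits $I_X$, $X\in\mathbf S$, are not all equal. Resampling any one noise leaves some fixed member of $\mathbf S$ unchanged. It therefore changes $I_Y$ with probability at most $2\delta$. The Efron–Stein inequality gives the closed constraint

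$$\mathrm{Var}(I_Y)\le|\mathbf V|\,\delta.$$

Along $\mathcal H$, a fair bit can be copied from $Y$ to all of $\mathbf S$, with each variable uniform on the corresponding half-interval. This law has $\delta=0$ and $\mathrm{Var}(I_Y)=1/4$, so Lemma 3 applies. The ancestor condition can be checked by graph search. □

## Appendix B: Proofs for Sect. 4

### B.1 Proof of Theorem 1

Let $Q$ be a law of the discrete variables that is Markov to $\mathcal H_\Psi$. By Corollary 1, it suffices to show $Q\in\mathcal L(\mathcal G_\Psi)$. Fix a strategy that makes $\Psi$ true. All auxiliary noises below are independent, and conditional laws given null events are chosen arbitrarily.

**Universal variables.** Store in $Z_{b(i)}$ a random function $F_i$ on $\{0,1\}$ with $F_i(u)\sim Q(T_i\mid U_i=u)$. Draw $U_i$ from its $Q$-margin, and put $T_i=F_i(U_i)$. Define

$$\sigma_i=\mathbb 1\{F_i(0)\ne F_i(1)\}.$$

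If $\sigma_i=1$, then $(\mathbf Z,T_i)$ determines $U_i$. If $\sigma_i=0$, then $\mathbf Z$ determines $T_i$.

**Existential variables.** Let $\tau_k$ be the value prescribed by the strategy at $\sigma$. It is a function of $(Z_b)_{b\in B_k}$, so $Y_k$ can compute it.

Store a draw $Y_k'\sim Q(Y_k)$ in $R_{c(k)}$. Draw $X_k$ from its $Q$-margin, and draw $W_k$ from $Q(W_k\mid X_k,Y_k=Y_k')$. Draw $Y_k''$ from $Q(Y_k\mid X_k,W_k)$, using a uniform variable stored in some $Z_b$ with $b\in B_k$. Put

$$Y_k=\begin{cases}Y_k'&\text{if }\tau_k=1,\\ Y_k''&\text{if }\tau_k=0.\end{cases}$$

If $\tau_k=1$, then $R_{c(k)}$ determines $Y_k$. If $\tau_k=0$, then $(\mathbf Z,X_k,W_k)$ determines $Y_k$.

Condition on all $F_i$ and $U_i$, which fixes every $\tau_k$. For either value of $\tau_k$, the triple $(X_k,Y_k,W_k)$ has its $Q$-law, and the triples are independent. Hence the discrete base variables have the correct joint law. Moreover, the secret of every true literal is a function of its hint and $\mathbf Z$.

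**Clauses.** For a given clause, let $\xi$ contain a draw of $A_{r+1}$ from its $Q$-margin. Let it also contain a draw from $Q(A_j\mid A_{r+1}=a,s_j=s)$ for each $j\le r$ and each pair $(a,s)$. The $Q$-law of the clause's vertices given the base is then generated by equations $A_j=f_j(\xi,s_j)$ for $j\le r$ and $A_{r+1}=f_{r+1}(\xi)$. This gives (C2).

Let $J$ be the position of the clause's first true literal. It exists because the strategy satisfies every clause, and it is a function of $\mathbf Z$. This gives (C1).

Apply Lemma 5 to each clause, with a separate $\xi$ and a separate uniform variable. Given the original base, the relays are independent and have their conditional $Q$-laws. All equations respect $\mathcal G_\Psi$, so $Q\in\mathcal L(\mathcal G_\Psi)$. □

### B.2 Proof of Theorem 2

Put $\varepsilon=2^{-p-10}/m$. Let $U_i,N_i,X_k,Y_k$ be independent fair bits. Independently for each clause, let $A_{r+1}$ be $0$ with probability $\varepsilon$ and $1$ otherwise. Set

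$$T_i=U_iN_i,\qquad W_k=X_kY_k,\qquad A_j=s_jA_{r+1}\quad(j\le r).\tag{4}$$

The resulting law $Q^*$ of the discrete variables is Markov to $\mathcal H_\Psi$, and every relay satisfies (3).

Suppose that $Q^*\in\mathcal L(\mathcal G_\Psi)$, and take a normal form. Its sources are the $U_i$, the $X_k$, and the six hidden variables.

**Step 1: Truth values.** Let $\sigma_i(Z_{b(i)})$ be the value of $T_i$ when $U_i=1$. Since $T_i=0$ whenever $U_i=0$, we have $T_i=\sigma_iU_i$. The event that all $U_i$ equal $1$ is independent of $\mathbf Z$, and on this event the $T_i$ are independent fair bits. Hence $\sigma(\mathbf Z)$ is uniform on $\{0,1\}^p$.

Let $y_k(x,\rho,z)$ be the value of $Y_k$ when $X_k=x$, $R_{c(k)}=\rho$, and $\mathbf Z=z$. By (4), $y_k(1,\rho,z)$ equals the value of $W_k$ at $(1,\rho)$. So it does not depend on $z$, and $y_k(1,R_{c(k)},z)$ is a fair bit. Define

$$\pi_k(z)=\mathbb P\big(y_k(0,R_{c(k)},z)\ne y_k(1,R_{c(k)},z)\big),\qquad \tau_k(z)=\mathbb 1\{\pi_k(z)<1/4\}.$$

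The value $\tau_k(z)$ depends only on $(z_b)_{b\in B_k}$.

**Step 2: Some clause is often false.** For each block $b$ and each assignment $u_b$ to its variables, draw $Z_b^{u_b}$ from the law of $Z_b$ conditioned on $\sigma$ taking the value $u_b$ on that block. Make these draws independently. For any outcome, the functions

$$(u_1,u_2)\longmapsto\tau_k(Z_1^{u_1},Z_2^{u_2})$$

form a strategy. Since $\Psi$ is false, this strategy fails for at least one of the $2^p$ assignments.

For an independent uniform $(u_1,u_2)$, the pair $(Z_1^{u_1},Z_2^{u_2})$ has the law of $\mathbf Z$. Therefore $(\sigma(\mathbf Z),\tau(\mathbf Z))$ violates some clause with probability at least $2^{-p}$. Fix a clause that it violates with probability at least $2^{-p}/m$.

**Step 3: False literals have ambiguous hints.** Call a literal *ambiguous* at a configuration if its secret is $0$, and some change of its own sources makes the secret $1$ without changing the hint. We claim that a literal that is false at $z$ is ambiguous with probability at least $1/8$, given $\mathbf Z=z$.

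- If $\sigma_i$ is false, then $T_i=0$ for both values of $U_i$. The literal is ambiguous when $U_i=0$, which has probability $1/2$.
- If $\neg\sigma_i$ is false, then $T_i=U_i$, and the hint is empty. Again the literal is ambiguous when $U_i=0$.
- If $\tau_k$ is false, then $\pi_k(z)\ge1/4$. With probability $\pi_k(z)/2\ge1/8$, we have $Y_k=0$, and flipping $X_k$ makes $Y_k=1$. This flip preserves the hint $R_{c(k)}$.
- If $\neg\tau_k$ is false, then $y_k(0,R_{c(k)},z)$ differs from a fair bit with probability less than $1/4$. It thus takes each of the values $0$ and $1$ with probability greater than $1/4$. With probability greater than $1/8$, we have $X_k=Y_k=0$. A change of $R_{c(k)}$ then makes $Y_k=1$ and preserves the hint $X_k=W_k=0$.

The literals of our clause have disjoint own sources. Given $\mathbf Z$, their ambiguity events are therefore independent. With probability at least

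$$\frac{2^{-p}}{m}\cdot8^{-3}=2\varepsilon,$$

all literals of the clause are ambiguous.

**Step 4: Contradiction.** Let $\omega$ be a configuration at which all literals of the clause are ambiguous, and choose one witnessing change for each. For $j=1,\dots,r+1$, obtain $\omega_j$ from $\omega$ by making the changes for $\ell_j,\dots,\ell_r$. In particular, $\omega_{r+1}=\omega$.

Each change preserves $\mathbf Z$ and the secrets and hints of the clause's other literals. So Lemma 6 applies and gives $A_{r+1}(\omega)=0$. Hence $Q^*(A_{r+1}=0)\ge2\varepsilon$, contrary to the definition of $Q^*$.

Thus $Q^*\notin\mathcal L(\mathcal G_\Psi)$. Since $\mathcal L(\mathcal G_\Psi)$ is closed, Meek's theorem gives a positive faithful law outside it. Append six independent uniform variables to that law, and apply Lemma 3. □

## Appendix C: Proof of Theorem 5

Take a Boolean formula in conjunctive normal form with $m$ non-empty clauses and $q$ variables, and put $r=m+q$. We construct graphs $\mathcal G,\mathcal G'$ whose models agree exactly when the formula is unsatisfiable. The hidden variables are $Z$ and $R_0$, and $\mathbf Z=\{Z\}$. All other vertices are binary.

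**Construction.** The base is built as follows.

1. For each of the $2q$ literals $\ell$, create a directed path that starts at a source $U_\ell$ and has one further vertex $E_o$ for each occurrence $o$ of $\ell$.
2. For each occurrence $o$, add a source $U_o$ and a vertex $T_o$, with edges $U_o\to E_o\to T_o$.
3. For $j\le m$, create a secret $s_j$ whose parents are the $T_o$ of the occurrences in clause $j$.
4. For $i\le q$, create a secret $s_{m+i}$ whose parents are the last vertices of the two paths of variable $i$.
5. Make $Z$ an additional parent of every non-source in the base.

Put $O_j=\emptyset$ for $j\le m$. For $j>m$, let $O_j$ consist of all $U_o$ and $T_o$, over all occurrences $o$. Attach the relay (2) to obtain $\mathcal G$. Add the edge $R_0\to A_{r+1}$ to obtain $\mathcal G'$. Clearly $\mathcal L(\mathcal G)\subseteq\mathcal L(\mathcal G')$.

**Unsatisfiable formulas.** Take a normal form of a law in $\mathcal L(\mathcal G')$. Given $Z$, call an occurrence $o$ *open* if $T_o$ is a non-constant function of $E_o$. Since $E_o$ is binary, this function is then injective.

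If clause $j$ has no open occurrence, then $Z$ determines $s_j$.

Otherwise, some variable $i$ has an open occurrence on each of its two paths. If this were not so, making every literal with an open occurrence true would satisfy the formula. At each of these two occurrences, $(Z,T_o)$ determines $E_o$. The sources in $O_{m+i}$, together with $Z$, then determine all later vertices on both paths. Hence $(Z,O_{m+i})$ determines $s_{m+i}$.

In both cases, an index depending only on $Z$ satisfies (C1). The hints are increasing, so (C2) holds. Lemma 5, with $\xi=R_0$, shows that the law belongs to $\mathcal L(\mathcal G)$.

**Satisfiable formulas.** Fix a satisfying assignment, and let the binary sources be independent fair bits. Define the base by these rules:

- For an occurrence of a true literal, put $T_o=E_o=U_o$.
- For an occurrence of a false literal, let $E_o$ copy its predecessor on the path, and put $T_o=0$.
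- Each clause's secret copies $T_o$ for one true occurrence in that clause.
- Each variable's secret copies the end of the path of its false literal.

Each secret thus equals a source, and different secrets equal different sources. Store a fair bit $\xi$ in $R_0$, and put $A_j=s_j\xi$ for $j\le r$ and $A_{r+1}=\xi$. This law lies in $\mathcal L(\mathcal G')$ and satisfies (3).

Suppose that it has a normal form along $\mathcal G$. Choose a configuration $\omega$ in which all binary sources are $0$ and $A_{r+1}=1$. One exists because this event has positive probability. Obtain $\omega_j$ by setting the sources of $s_j,\dots,s_r$ to $1$, so that $\omega_{r+1}=\omega$.

For $j\le m$, the hint $O_j$ is empty. For $j>m$, the configurations $\omega_j$ and $\omega_{j+1}$ differ only in the source $U_\ell$ of a false literal, which affects no $U_o$ and no $T_o$. Lemma 6 gives $A_{r+1}(\omega)=0$, a contradiction.

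Therefore $\mathcal L(\mathcal G)=\mathcal L(\mathcal G')$ if and only if the formula is unsatisfiable. The construction takes polynomial time, so equality is coNP-hard. □
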